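# Local piecewise-quadratic incremental Lyapunov functions for Lur'e systems: a circle-criterion barrier and a damping threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous incremental Lyapunov functions that are quadratic on products of polyhedral cells were introduced to improve on the incremental circle criterion. This paper determines how far they can go on large bounded domains, when the partition is arbitrary and may change with the domain. We first consider minimal Lur'e systems of any order with a scalar $\mathcal C^1$ nonlinearity that has stabilizing slopes and locally finitely many affine pieces. Such functions exist on every bounded domain if and only if the non-strict circle criterion holds. On a ball of radius $R$ they can exceed the criterion by at most $O(R^{-1/2})$, and by at most $O(R^{-1})$ in the plane. We then consider globally stable planar systems with a smooth, compactly supported two-channel nonlinearity and no real Jacobian eigenvalues. There, the corresponding barrier holds for all such nonlinearities exactly when the damping ratio of the linear part is below $1/2$. In contrast, piecewise-cubic functions exist on every bounded domain whenever the origin is globally asymptotically stable with a Hurwitz linearization.

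## 1 Introduction

A Lur'e system is a linear system in feedback with a memoryless nonlinearity $\varphi$. It is incrementally stable when its trajectories approach one another uniformly (Angeli, 2002). The standard test is the incremental circle criterion (Zames, 1966). It amounts to finding one quadratic form in the difference of two states, and it uses nothing about $\varphi$ except the range of its slopes.

To exploit the shape of $\varphi$, Waitman et al. (2016a) adapted the piecewise-quadratic functions of Johansson and Rantzer (1998). They divide the state space into polyhedral cells $X_i$ and search for a continuous incremental Lyapunov function that is quadratic on each product $X_i\times X_j$. Higher degrees were later used for incremental gain analysis (Waitman et al., 2019). Two extensions are proposed in Waitman et al. (2016a): local results, and multivariable nonlinearities. The first looks promising, since on a bounded domain the cells can be made as small as one likes.

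Related results do not settle whether such refinement helps. Davydov and Bullo (2024) and Shima et al. (2025) give contraction conditions for constant metrics and whole classes of nonlinearities. Burden et al. (2018) show that contraction in mode-dependent norms requires nonexpansion at each change of mode, a principle that we use below. Giesl et al. (2019) construct continuous piecewise-affine contraction metrics on compact sets, but these lead to functions of degree three.

In this paper we show that degree two is rigid. Away from facets tangent to the flow, the metric induced by a piecewise-quadratic function must be the Hessian of a convex function, and this Hessian must decrease along the flow. Hessian metrics are a known design choice in contraction analysis (Wensing and Slotine, 2020). Here they are forced, and this limits both proposed extensions.

For scalar nonlinearities satisfying Assumption 4.1, the possible improvement over the circle criterion tends to zero as the domain grows, uniformly over all partitions. No asymptotic linearity is required. For the planar two-channel systems of Assumption 5.1, a lasting improvement is possible exactly when the damping ratio is at least $1/2$. To our knowledge, both results are new.

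Section 2 defines the certificates under study. Section 3 derives their Hessian structure and treats degree three. Sections 4 and 5 deal with scalar and two-channel nonlinearities. Section 6 revisits the first example of Waitman et al. (2016a).

### Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\Delta=x-\tilde x$, and $g(v,w)=v^Tgw$ for a symmetric matrix $g$. The derivative along a vector or vector field $v$ is $\partial_v$. It is taken in the sense of distributions when necessary. For a square matrix $J$, let
$$\mathcal P(J)=\{P\succeq0 \mid PJ+J^TP\preceq0\}.$$
If $P\in\mathcal P(J)$, then $\ker P$ is $J$-invariant. Indeed, $Pv=0$ makes $v$ a null vector of the semidefinite matrix $PJ+J^TP$, so that $PJv=0$.

Polytopes are compact and convex, with non-empty interior. The letters $c$ and $K$ denote positive constants that may change from line to line.

## 2 Problem formulation

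We study the system
$$\dot x=f(x):=Ax-B\varphi(Cx),\qquad x\in\mathbb R^n, \tag{1}$$
where $\varphi\in\mathcal C^1$ and $\varphi(0)=0$. Its flow is denoted by $\Phi_t$.

**Definition 2.1** Let $X$ be a polytope. A continuous function $V:X\times X\to\mathbb R$ has *degree $d$* if $X$ is a finite union of polytopes $X_i$ with disjoint interiors, and $V$ is a polynomial of degree at most $d$ on each $X_i\times X_j$.

It is a *certificate* if $V(x,x)=0$, $V(x,\tilde x)>0$ for $x\ne\tilde x$, and $V$ does not increase along any two trajectories while they remain in $X$. The certificate is *strict* if there are $\sigma_1,\sigma_2,\sigma_3>0$ such that
$$\sigma_1\|\Delta\|^2\le V\le\sigma_2\|\Delta\|^2 \tag{2}$$
and $\dot V\le-\sigma_3\|\Delta\|^2$ along such trajectories.

System (1) has *semiglobal* certificates of degree $d$ if it has one on every polytope.

The partition, the function and the constants may all depend on $X$. A solution of the inequalities in Theorem 4.1 of Waitman et al. (2016a) on $\mathbb R^n$ yields strict semiglobal certificates of degree two.

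When constructing certificates, it is enough to verify the bound on $\dot V$ almost everywhere on a neighborhood of $X\times X$. Mollification then gives it along every pair of trajectories.

The benchmark is the common quadratic condition:
$$\text{there is } P\succ0 \text{ such that } P\in\mathcal P(Df(x))\text{ for all }x. \tag{Q}$$
Under (Q), $\Delta^TP\Delta$ is a certificate on every polytope. For scalar $\varphi$, (Q) is the non-strict matrix form of the incremental circle criterion. We ask whether semiglobal certificates of degree two can exist when (Q) fails. We shall use the following result.

**Theorem 2.2** (Shorten and Narendra, 2003; King and Nathanson, 2004) *Let $J_0,J_1$ be real Hurwitz matrices whose difference has rank one. There is $P\succ0$ with $PJ_i+J_i^TP\prec0$ for $i=0,1$ if and only if $J_0J_1$ has no negative real eigenvalue.*

## 3 Proposed approach

A *facet* is an intersection $X_i\cap X_j$ of dimension $n-1$. A facet with normal $\nu$ is *tangent* if $\nu^Tf$ vanishes identically on it. In that case, differentiation along the facet shows that $\nu$ is a real left eigenvector of $Df$ at each of its points.

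**Proposition 3.1** *Let $V$ be a certificate of degree two on $X$. Then $V=\Delta^TP_i\Delta$ on $X_i\times X_i$, with $P_i\succ0$. Define $P(x)=P_i$ on the interior of $X_i$.*

*(i) If $t\ge0$, the trajectory from $x$ to $\Phi_t(x)$ is interior to $X$, and $P$ is defined at both ends, then*
$$D\Phi_t(x)^TP(\Phi_t(x))D\Phi_t(x)\preceq P(x). \tag{3}$$
*In particular, $P(x)\in\mathcal P(Df(x))$.*

*(ii) On any open ball in $X$ that meets no tangent facet, $P=\nabla^2u$ for a convex function $u$ with Lipschitz gradient, and $\partial_fP\preceq0$.*

**Proof** The form of $V$ on $X_i\times X_i$ is due to Waitman et al. (2016b, Proposition 3.1). It holds because the quadratic polynomial $V$ and its gradient vanish on the diagonal. For (i), compare the trajectories from $x$ and $x+\varepsilon v$, divide by $\varepsilon^2$, and let $\varepsilon\to0$.

For (ii), consider a non-tangent facet whose normal $\nu$ points into $X_j$. Placing both $x$ and $\tilde x$ on the facet shows that the quadratic form $P_j-P_i$ vanishes on $\nu^\perp$. Now apply (3), with $t\to0$, across a relative interior point of the facet where $\nu^Tf\neq0$. This gives $P_j\preceq P_i$ if $\nu^Tf>0$, and $P_j\succeq P_i$ if $\nu^Tf<0$.

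A semidefinite form that vanishes on $\nu^\perp$ is a multiple of $\nu\nu^T$. Hence
$$P_j-P_i=\gamma\,\nu\nu^T,\qquad \gamma\,\nu^Tf\le0\ \text{ on the facet}.$$
The first relation says that the rows of $P$ are curl-free. Since $P$ is symmetric, it is a Hessian. The second relation says that $\partial_fP\preceq0$. ∎

In the opposite direction, only nearby pairs of states matter.

**Lemma 3.2** *Let the origin be globally asymptotically stable, with $Df(0)$ Hurwitz. Let $Y$ be a polytope containing $X$ in its interior. Suppose that $V_1$ has degree $d\geq2$ on $Y$, satisfies (2), and obeys $\dot V_1\le-\sigma_3\|\Delta\|^2$ almost everywhere on $\{\|\Delta\|<\rho\}$, for some $\rho,\sigma_3>0$. Then there is a strict certificate of degree $d$ on $X$.*

**Proof** Trajectories from a compact set tend uniformly to the origin, so $D\Phi_t\to0$ uniformly on that set. Choose $T$ such that $\|D\Phi_T\|\le1/2$ near $Y$, and let
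$$V_0=\int_0^T\|\Phi_t(x)-\Phi_t(\tilde x)\|^2dt .$$
This function is $\mathcal C^1$. On $Y\times Y$ it is comparable to $\|\Delta\|^2$, and $\dot V_0\le-\frac34\|\Delta\|^2$.

Put $H=k\max(V_0-\varepsilon,0)^2$. For small $\varepsilon$ and then large $k$, we have $\dot V_1+\dot H\le-\sigma_3\|\Delta\|^2$ almost everywhere.

Interpolate $H$ on a uniform triangulation of mesh $h$, affinely in each of the variables $x$ and $\tilde x$. The interpolant $H_h$ is nonnegative and has degree two. For small $h$, both $H$ and $H_h$ vanish on a fixed neighborhood of the diagonal, and $\nabla H_h\to\nabla H$ uniformly. Thus $V_1+H_h$ is a strict certificate on the common refinement of the two partitions. ∎

Combining this lemma with the piecewise-affine metrics of Giesl et al. (2019) settles degree three.

**Theorem 3.3** *If the origin is globally asymptotically stable and $Df(0)$ is Hurwitz, then (1) has strict semiglobal certificates of degree three.*

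**Proof** With $Y$ and $T$ as above, $M=\int_0^TD\Phi_t^TD\Phi_t\,dt$ is continuous and positive definite. Near $Y$,
$$\partial_fM+M\,Df+Df^TM=D\Phi_T^TD\Phi_T-I\preceq-\tfrac34I .$$
Mollify $M$. As $M$ is continuous and $f\in\mathcal C^1$, the commutator of $\partial_f$ with the mollification tends uniformly to zero. Interpolation then gives a continuous piecewise-affine $M_h\succ0$ for which the left-hand side is at most $-I/2$ almost everywhere. Since $\dot\Delta=Df(x)\Delta+o(\|\Delta\|)$ uniformly on $Y$, Lemma 3.2 applies to $V_1=\Delta^TM_h(x)\Delta$. ∎

## 4 Certificates for scalar nonlinearities

In this section $\varphi$ is scalar, and $J_\kappa:=A-\kappa BC$.

**Assumption 4.1** The triple $(A,B,C)$ is minimal, and $J_{\varphi'(q)}$ is Hurwitz for every $q$. Every bounded interval meets only finitely many *affine pieces* of $\varphi$, that is, maximal intervals of positive length on which $\varphi$ is affine.

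The last condition holds, for instance, for piecewise-analytic $\varphi$. We measure the failure of the circle criterion between two slopes by
$$\delta(\kappa_0,\kappa_1)=\inf\{\lambda\mid \exists P\succ0:\ PJ_{\kappa_i}+J_{\kappa_i}^TP\preceq2\lambda P,\ i=0,1\}.$$
The strict criterion corresponds to $\delta<0$.

**Theorem 4.2** *Let Assumption 4.1 hold.*

*(i) Fix $Q>0$. Let $\mathcal I\supseteq\varphi'([-Q,Q])$ be a compact interval on which $J_\kappa$ is Hurwitz, and let $m$ be the number of affine pieces meeting $[-Q,Q]$. Suppose that a certificate of degree two exists on a polytope containing the ball $\|x\|\le R$, with $R\ge1$. Then, for all $q_0,q_1\in[-Q,Q]$,*
$$\delta(\varphi'(q_0),\varphi'(q_1))\le KR^{-1/2}.$$
*If $n=2$, the bound is $KR^{-1}$. The constant $K$ depends only on $A,B,C,\mathcal I,Q$ and $m$.*

*(ii) System (1) has semiglobal certificates of degree two if and only if (Q) holds.*

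The constant is independent of the number of cells, their shapes and the conditioning of the matrices $P_i$. To achieve this, we restrict the metric to a long two-dimensional strip made of trajectories and apply the following estimate.

**Lemma 4.3** *Let $a,b\ge c_0>0$ with $a+b=1$, and set $w_0=(1,b)$, $w_1=(1,-a)$. Let $g(q,y)$ be a bounded measurable field of positive definite $2\times2$ matrices on $(0,h)\times(-L,L)$, and let $N=\operatorname{tr}g$. Suppose that*
$$\|\partial_q(ge_2)-\partial_y(ge_1)\|\le\frac MLN,\qquad \partial_qg\preceq\frac MLN I, \tag{4}$$
*where $e_1,e_2$ is the standard basis. Suppose also that, for some $\gamma>0$, we have $g(w_0,w_1)\le-\gamma N$ on a band along $q=0$, and $g(w_0,w_1)\ge\gamma N$ on a band along $q=h$. Then $\gamma\le Kh/L$, where $K$ depends only on $c_0$ and $M$.*

**Proof** The hypotheses survive mollification, after a slight shrinking of the rectangle. They also survive a common rescaling of $q$ and $y$. We may thus take $g$ smooth up to the boundary and $h=1$. As $\gamma\le2$, we may assume that $L$ is large. Write $N_0(y)=N(0,y)$. The second condition in (4) gives $N(q,y)\le2N_0(y)$.

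*Energy of a curve* – Let $\eta=K_1/L\le1$, with $K_1$ to be chosen. The curve $q\mapsto(q,\,y-aq-\eta q^2/2)$ has tangent $t=w_1-\eta qe_2$. For $|y|\le L':=L-2$, let
$$W(y)=\int_0^1g(t,t)\,dq,$$
the integral being taken along this curve. We have $b\,\partial_y=\partial_{w_0}-\partial_q$. By the first condition in (4),
$$|(\partial_{w_0}g)(t,t)-(\partial_tg)(w_0,t)|\le KN/L.$$
Using the second condition and integrating by parts, we obtain
$$bW'\ge\big[g(w_0,t)\big]_{q=0}^{q=1}+\eta\int_0^1g(w_0,e_2)\,dq-\frac KL\int_0^1N\,dq, \tag{5}$$
with $K$ independent of $K_1$. Since $w_0-t=(1+\eta q)e_2$ and $g\succ0$,
$$g(w_0,e_2)\ge\frac{g(w_0,w_0)-g(t,t)}{2(1+\eta q)}\ge cN-g(t,t).$$
Fix $K_1$ so large that $\eta c\int N\,dq$ absorbs the last term of (5).

The boundary term at $q=0$ contributes at least $\gamma N_0(y)$. The one at $q=1$ is at least $(\gamma-2\eta)N$. If $\gamma\le2\eta$ the lemma is proved, so we may discard this term. Hence $bW'\ge\gamma N_0-\eta W$. Since $W\ge0$ and $\eta L=K_1$, Gronwall's inequality gives
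$$W(y)\ge c\gamma\int_{-L'}^yN_0 .$$

*Reflection* – The change $y\mapsto-y$ preserves the hypotheses and exchanges $a$ and $b$. The energy $U(y)$ of the curve $q\mapsto(q,\,y+bq+\eta q^2/2)$ therefore satisfies $U(y)\ge c\gamma\int_y^{L'}N_0$. Add the two bounds, integrate over $|y|\le L/2$, and use $N\le2N_0$:
$$c\gamma L\int_{-L'}^{L'}N_0\le\int_{-L/2}^{L/2}(U+W)\,dy\le K\int_{-L'}^{L'}N_0 .$$
Since $N_0>0$, we conclude that $\gamma\le K/L$. ∎

**Proof of Theorem 4.2** Put $\kappa_i=\varphi'(q_i)$, $J_i=J_{\kappa_i}$ and $\delta=\delta(\kappa_0,\kappa_1)$. Since $\delta$ is bounded above, we may assume that $\delta>0$ and that $R$ is large. Let $\lambda=\min(\delta/2,\lambda_0)$, where the constant $\lambda_0\in(0,1]$ is fixed below. It suffices to bound $\lambda$.

*Two test vectors* – By Theorem 2.2, there are $\omega>0$ and a unit vector $v$ such that
$$(J_0-\lambda I)(J_1-\lambda I)v=-\omega^2v.$$
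Let $v'=(J_1-\lambda I)v$. If $Cv=0$, $Cv'=0$ or $\kappa_0=\kappa_1$, one of the Hurwitz matrices $J_i-\lambda I$ would have an imaginary eigenvalue. So we can set $v_1=v/Cv$ and $v_0=v'/Cv'$, which gives
$$J_0v_0=\lambda v_0+\alpha v_1,\qquad J_1v_1=\lambda v_1-\beta v_0,\qquad Cv_0=Cv_1=1, \tag{6}$$
with $\alpha\beta=\omega^2$. Exchanging the indices if necessary, we take $\alpha,\beta>0$. Then $v_0\ne v_1$, because $J_0$ is Hurwitz. Replacing $x$ by $-x$ and $\varphi(q)$ by $-\varphi(-q)$ if necessary, we also take $q_0<q_1$.

The possible tuples $(\kappa_0,\kappa_1,\lambda,\omega,v)$ with $\kappa_i\in\mathcal I$ and $\lambda\in[0,1]$ form a compact set. The same is therefore true of the data in (6). All constants below are uniform over this set.

*A change of sign* – Let $\kappa\in\mathcal I$, and suppose that $P\in\mathcal P(J_\kappa)$ annihilates $v_0$ and $v_1$. By (6), its kernel contains $J_\kappa v_i-J_iv_i=(\kappa_i-\kappa)B$ for $i=0,1$. It thus contains $B$, and controllability gives $P=0$. By compactness,
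$$P(v_0,v_0)+P(v_1,v_1)\ge c\operatorname{tr}P\qquad\text{for }P\in\mathcal P(J_\kappa),\ \kappa\in\mathcal I. \tag{7}$$
If $P\in\mathcal P(J_i)$ annihilates $v_i$, then by (6) it annihilates both vectors. Hence $P(v_i,v_i)\ge c\operatorname{tr}P$ on $\mathcal P(J_i)$. Expanding $P(v_i,J_iv_i)\le0$ now yields
$$\begin{aligned}P(v_0,v_1)&\le-c\lambda\operatorname{tr}P&&\text{on }\mathcal P(J_0),\\ P(v_0,v_1)&\ge c\lambda\operatorname{tr}P&&\text{on }\mathcal P(J_1).\end{aligned} \tag{8}$$
With $c$ halved, these inequalities persist for slopes sufficiently close to $\kappa_0$ and $\kappa_1$.

*Direction of the flow* – Let $\ell=CJ_0^{-1}$. Since $J_1-J_0$ is a multiple of $BC$, we have $CJ_1^{-1}=\rho\ell$ with $\rho=\det J_0/\det J_1>0$. Applying these two row vectors to (6) and solving gives
$$\ell v_0=\frac{\lambda-\alpha/\rho}{\lambda^2+\alpha\beta},\qquad \ell v_1=\frac{\beta+\lambda/\rho}{\lambda^2+\alpha\beta}.$$
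Choose $\lambda_0$ below the minimum of $\alpha/(2\rho)$ on the compact set. Then $\ell$ annihilates a convex combination $f_*=av_0+bv_1$ with $a,b\ge c$. Put $x_*=J_0^{-1}f_*$ and $e=v_0-v_1$. We have
$$Cx_*=Ce=0,\qquad Ax_*=f_*,\qquad Cf_*=1,$$
$$v_0=f_*+be,\qquad v_1=f_*-ae .$$

*A strip of trajectories* – Let $r=cR$ with $c$ small. In general take $L=r^{1/2}$, and for $n=2$ take $L=cr$. Fix $z$ with $Cz=q_0$ and $\|z\|\le K$. For $q_0\le q\le q_1$ and $|y|\le L$, define $S(q,y)$ by
$$S_q=F(q,S):=\frac{AS-B\varphi(q)}{C(AS-B\varphi(q))},\qquad S(q_0,y)=rx_*+ye+z .$$
Where $\|x-rx_*\|\le cr$, the denominator of $F(q,x)$ is at least $r/2$, and
$$F(q,x)=f_*+O\big((1+\|x-rx_*\|)/r\big).$$
In the same region, the first derivatives of $F$ and its second derivatives in $x$ are $O(1/r)$. It follows that $S$ is $\mathcal C^2$, lies in the open ball of radius $R$, and satisfies
$$\begin{gathered}S=rx_*+ye+O(1),\qquad D^2S=O(1/r),\\ S_q=f_*+O(1/L),\qquad S_y=e+O(1/r).\end{gathered} \tag{9}$$
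For general $n$, the estimate of $S_q$ uses $L/r=1/L$. For $n=2$, it uses the fact that $e$ and $x_*$ lie on the same line $\ker C$, so that $S=r'x_*+O(1)$ with $r'\ge r/2$.

Since $CS=q$, each curve $q\mapsto S(q,y)$ is a forward trajectory of (1). By Fubini's theorem, we can choose $z$ so that $S(q,y)$ is interior to a cell for almost every $(q,y)$.

*Tangent facets* – Suppose that a tangent facet with unit normal $\nu$ meets the strip. Since $Cf>0$ on the strip, $\nu$ is not parallel to $C^T$. So $Cx$ ranges over an interval of positive length on the facet. For $q$ in this interval, $\nu$ is a left eigenvector of $J_{\varphi'(q)}$, and $\nu^TB\ne0$ by controllability. Two different slopes would force $\nu$ to be parallel to $C^T$. Hence $\varphi(q)=\kappa q+d$ on the interval.

The facet then lies in the hyperplane $s\,\nu^Tx=d\,\nu^TB$, where $s<0$ is the eigenvalue. Eigenspaces of $J_\kappa$ are one-dimensional by controllability, so at most $nm$ hyperplanes arise.

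At the meeting point, $\nu^TS_q=0$, and thus $\nu^Tf_*=O(1/L)$. Applying (7) to $\nu\nu^T\in\mathcal P(J_\kappa)$ gives $|\nu^Te|\ge c$. By (9), each of these hyperplanes meets the strip only for $y$ in an interval of bounded length. We restrict $y$ to an interval of length $cL$ that avoids them all.

*The induced metric* – Let $P$ be the field of Proposition 3.1, and set $g=DS^TP(S)DS$. By (9), $DS\,w_i=v_i+O(1/L)$. Hence (7) shows that $\operatorname{tr}g$ is comparable to $\operatorname{tr}P(S)$.

Locally, $P(S)S_q$ and $P(S)S_y$ are the partial derivatives of the Lipschitz map $\nabla u\circ S$. Their mixed derivatives agree, so
$$\partial_q(ge_2)-\partial_y(ge_1)=(DS)_q^TPS_y-(DS)_y^TPS_q=O(\operatorname{tr}g/r).$$
Along the strip, $dt/dq\le2/r$. Thus (3) gives $\partial_q(P\circ S)\preceq(K/r)(\operatorname{tr}P)I$. Together with (9), these estimates prove (4).

Finally, (8) gives the boundary conditions of Lemma 4.3 with $\gamma=c\lambda-K/L$. Either $\gamma\le0$ or the lemma applies, and in both cases $\lambda\le K/L$. This proves (i).

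*Semiglobal certificates* – Letting $R\to\infty$ in (i) gives $\delta\le0$ for every pair of slopes. For each $j$, choose $P_j\succ0$ of trace one such that $P_jJ_\kappa+J_\kappa^TP_j\preceq P_j/j$ at the two extreme slopes on $[-j,j]$. The inequality then holds at all slopes between them. Any limit point $P$ is nonzero and belongs to every $\mathcal P(J_{\varphi'(q)})$.

If $\varphi$ is linear, (Q) is immediate. Otherwise, $\ker P$ is invariant under both $A$ and $BC$. By controllability it does not contain $B$, so it lies in $\ker C$. By observability it is zero. Thus (Q) holds. The converse was noted in Section 2. ∎

## 5 Certificates for two-channel nonlinearities

The preceding proof uses the fact that each slope is attained on a whole hyperplane. A multivariable nonlinearity can instead be confined to a bounded set. The answer then depends on the linear dynamics outside that set. Let $E$ denote the rotation of the plane by $\pi/2$.

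**Assumption 5.1** We have $n=2$, $B=C=I$ and $A=-\sigma I+\omega E$, with $\sigma,\omega>0$. The map $\varphi:\mathbb R^2\to\mathbb R^2$ is smooth and compactly supported. No $Df(x)$ has a real eigenvalue, and the origin is globally asymptotically stable.

Every planar Hurwitz matrix with non-real eigenvalues is similar to such an $A$. Its damping ratio is $\zeta=\sigma/\sqrt{\sigma^2+\omega^2}$.

**Theorem 5.2** *(i) Let Assumption 5.1 hold with $\zeta<1/2$. Then (1) has semiglobal certificates of degree two if and only if (Q) holds.*

*(ii) For every $A$ as above with $\zeta\ge1/2$, there is a nonlinearity satisfying Assumption 5.1 for which (Q) fails and (1) has strict semiglobal certificates of degree two.*

The threshold comes from a radial computation. For a radial function $u(r)$, the Hessian in the polar frame is $\operatorname{diag}(a,b)$, with $a=u''$ and $b=u'/r$. Let
$$d=a-b=rb',\qquad y=d/b,\qquad \mu=\omega^2/\sigma^2-1 .$$
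In the same frame,
$$-\partial_{Ax}\nabla^2u=\begin{bmatrix}\sigma ra'&-\omega d\\-\omega d&\sigma d\end{bmatrix}.$$
Suppose that $a,b>0$. Testing this matrix with $(0,1)$ and $(\sigma,\omega)$ shows that $\partial_{Ax}\nabla^2u\preceq0$ implies
$$y\ge0,\qquad ry'\ge\mu y-y^2. \tag{10}$$
Conversely, for smooth $u$, strict inequalities in (10) give $\partial_{Ax}\nabla^2u\prec0$. Moreover, $\nabla^2u\in\mathcal P(A)$ is equivalent to $\omega^2d^2\le4\sigma^2ab$, that is,
$$(\mu+1)y^2\le4(1+y). \tag{11}$$
The strict versions are equivalent as well. Note that $\zeta<1/2$ means $\mu>2$.

**Proof of Theorem 5.2(i)** Only necessity needs proof. Rescale so that $\varphi$ is supported in the unit disc. There are no tangent facets, since $Df$ has no real eigenvalues. Proposition 3.1 therefore gives Hessian fields $P_j=\nabla^2u_j$ on discs of radii $R_j\to\infty$.

*Radial averages* – On $r>1$, the conditions $\partial_fP_j\preceq0$ and $P_j\in\mathcal P(A)$ are convex and invariant under rotations. The rotational average of $u_j$ thus satisfies (10), as distributions, and (11). Since $\mu>2$, (11) gives $y\le2$. Then (10) gives $ry'\ge(\mu-2)y$, and so, almost everywhere,
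$$0\le y(r)\le2(r/R_j)^{\mu-2}.$$
Normalize $u_j$ so that $b_j(2)=1$. Then $b_j\to1$ locally uniformly on $(1,\infty)$. By the divergence theorem,
$$\int_{\|x\|<r}\operatorname{tr}P_j=2\pi r^2b_j(r).$$
After subtracting their tangent planes at the origin, the $u_j$ are nonnegative convex functions with bounded circular means. A subsequence converges locally uniformly to a convex function $u$ on $\mathbb R^2$. The measure $P=\nabla^2u$ satisfies $\partial_fP\preceq0$, $P\,Df+Df^TP\preceq0$, and
$$\int_{\|x\|<r}\operatorname{tr}P=2\pi r^2\qquad(r>1). \tag{12}$$

*Outside the unit disc* – By (12), $\partial_f\operatorname{tr}P$ annihilates radial test functions supported in $r>1$. As $\partial_fP$ is semidefinite, it vanishes there. Thus $T=\nabla^3u$ satisfies $T(Ax,\cdot,\cdot)=0$.

Differentiation in the direction $v$ gives $T(Av,\cdot,\cdot)=-(\partial_{Ax}T)(v,\cdot,\cdot)$. The tensor $\partial_{Ax}T$ is symmetric, so $T(Av,w,\cdot)=T(v,Aw,\cdot)$. Taking $v=e_1$ and $w=e_2$ shows that $\operatorname{tr}P$ is constant.

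Hence $u$ is smooth on $r>1$. In complex notation, $T$ has at each point the form $\operatorname{Re}(\tau v_1v_2v_3)$ with $\tau\in\mathbb C$. The equation $T(Ax,\cdot,\cdot)=0$ forces $\tau=0$. So on $r>1$, $P$ equals a constant matrix $P_*$, whose trace is 2 by (12).

*Inside the unit disc* – By global asymptotic stability, every nonzero backward orbit is unbounded. Since $P$ decreases along the flow, $P\preceq P_*$ on $\mathbb R^2\setminus\{0\}$. The Hessian of a convex function in the plane has no atoms. Applying (12) with $r=2$ therefore gives $P=P_*$ everywhere.

Consequently $P_*\in\mathcal P(Df(x))$ for all $x$. Its kernel is a proper $A$-invariant subspace, and hence is zero. ∎

For (ii), we must turn a smooth Hessian into a piecewise-constant one without creating any jump of the wrong sign. Call a smooth function $u$ *admissible* if, near each point, there is a finite representation
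$$\nabla^3u=\sum_kc_k(x)\,\nu_k\otimes\nu_k\otimes\nu_k, \tag{13}$$
where $\nu_k\in\mathbb Z^2$, the functions $c_k\ge0$ are smooth, and $\nu_k^Tf<0$ on the support of $c_k$.

**Lemma 5.3** *Let $n=2$ and let $u$ be smooth.*

*(i) A representation (13) exists near any point where $\partial_f\nabla^2u\prec0$.*

*(ii) Suppose that the origin is globally asymptotically stable and that $u$ is admissible. Suppose also that $P=\nabla^2u$ satisfies $P\succ0$ and $P\,Df+Df^TP\prec0$ everywhere. Then (1) has strict semiglobal certificates of degree two.*

**Proof** *Local representation* – At the given point, consider the convex cone generated by the tensors $\nu^{\otimes3}$ with $\nu\in\mathbb Z^2$ and $\nu^Tf<0$. Its dual consists of the cubic forms that are nonnegative on the half-plane $\nu^Tf\le0$. Such a form is odd, so it vanishes on the boundary line. It therefore equals $-(\nu^Tf)\,\nu^TZ\nu$ with $Z\succeq0$.

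The pairing of this form with $\nabla^3u$ is $-\operatorname{tr}(Z\,\partial_f\nabla^2u)$, which is positive for $Z\ne0$. Hence $\nabla^3u$ is interior to the cone. It thus has positive coordinates in some basis made of elements of the cone. These coordinates remain smooth and positive nearby, which proves (i).

*Discretization* – For (ii), fix $X$ and $Y$ as in Lemma 3.2. A partition of unity gives (13) on a neighborhood of $Y$, with compactly supported $c_k$. Let $\xi_k=E\nu_k$. Equality of the mixed derivatives of $P$ reads
$$\sum_k(\partial_{\xi_k}c_k)\,\nu_k\nu_k^T=0. \tag{14}$$
We discretize (14) exactly, using the averaging identity of box splines (de Boor et al., 1993). For small $h>0$, let
$$(\mathcal A_kw)(x)=\int_0^1w(x+sh\xi_k)\,ds.$$
For $z\in h\mathbb Z^2$, give the edge $[z-h\xi_k,z]$ the weight
$$\gamma_k(z)=h\Big(\prod_{l\ne k}\mathcal A_l\Big)c_k(z)\ge0 .$$
Then $\gamma_k(z+h\xi_k)-\gamma_k(z)=h^2\big(\prod_l\mathcal A_l\big)\partial_{\xi_k}c_k(z)$. By (14),
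$$\sum_k\big(\gamma_k(z+h\xi_k)-\gamma_k(z)\big)\nu_k\nu_k^T=0. \tag{15}$$

Prescribe the jump $\gamma_k(z)\nu_k\nu_k^T$ whenever this edge is crossed in the direction $\nu_k$, adding the jumps of overlapping edges. By (15), the jumps sum to zero around each lattice point. Around any other point they cancel in pairs. They thus define a piecewise-constant field $P_h$ near $Y$, which we make equal to $P$ at one point. The form of the jumps gives $P_h=\nabla^2u_h$, with $u_h\in\mathcal C^1$ piecewise quadratic.

A generic segment with displacement $w$ crosses $|\nu_k^Tw|/h+O(1)$ edges of type $k$, which lie on equally spaced lines. The jumps along it are therefore Riemann sums for the increment of $P$. Hence $P_h\to P$ uniformly.

Every edge with nonzero weight lies within $O(h)$ of the support of the corresponding $c_k$. So there is $c_1>0$ such that, for small $h$, all sufficiently fine mollifications $\hat P$ of $P_h$ satisfy
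$$\partial_v\hat P(x)\preceq0\quad\text{whenever }\|v-f(x)\|\le c_1. \tag{16}$$

*The certificate* – Let
$$V_1=\Delta^T\big(\nabla u_h(x)-\nabla u_h(\tilde x)\big).$$
This function has degree two and satisfies (2). If $u_h$ is replaced by its mollification, $V_1$ becomes $\int_0^1\Delta^T\hat P(x_s)\Delta\,ds$, where $x_s=\tilde x+s\Delta$. The time derivative of this integral is
$$\int_0^1\Big(2\Delta^T\hat P(x_s)\dot\Delta+\Delta^T(\partial_{\dot x_s}\hat P)(x_s)\Delta\Big)ds .$$
As $\Delta\to0$, we have uniformly $\dot x_s=f(x_s)+o(1)$ and $\dot\Delta=Df(x_s)\Delta+o(\|\Delta\|)$. For small $\Delta$, the second term is thus nonpositive by (16), and the first is at most $-c\|\Delta\|^2$. These bounds are uniform in the mollification, so they pass to $V_1$. Finally, $Df(0)$ is Hurwitz by the strict Lyapunov inequality, and Lemma 3.2 applies. ∎

**Proof of Theorem 5.2(ii)** Here $\mu\le2$.

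*A radial potential* – Let $s(r)=r^2e^{-1/(r-1)}$ for $r>1$, and $s(r)=0$ otherwise. Define
$$y=\frac{2s}{1+s},\qquad b(r)=\exp\int_0^r\frac{y(t)}t\,dt,\qquad u_0'(r)=rb(r).$$
The radial function $u_0$ is smooth, has positive definite Hessian, and is quadratic on the unit disc.

For $r>1$ we have $0<y<2$ and $rs'>2s$. Hence $ry'>2y-y^2\ge\mu y-y^2$, so (10) is strict there. Also, $(\mu+1)y^2\le3y^2<4(1+y)$, so (11) is strict everywhere.

*Admissibility on the unit circle* – Choose $r_1<1<r_2$ so close to 1 that $\nu^TAx<0$ whenever $\|\nu\|=1$, $\nu^Tx\ge r_1$ and $\|x\|\le r_2$. Choose finitely many unit vectors $n_k$, each parallel to an integer vector, so that every $x$ on the unit circle satisfies $n_k^Tx>r_1$ for two non-parallel $n_k$.

Let $\psi$ be smooth and zero on $(-\infty,0]$, with $\psi'''>0$ on $(0,\infty)$. Let $\chi$ be a smooth compactly supported function equal to 1 near $\{\|x\|\le r_2\}$. Put
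$$u=u_0+\varepsilon\chi(x)\sum_k\psi(n_k^Tx-r_1).$$
On $\|x\|<1$, a representation (13) for the field $Ax$ is explicit. On $\|x\|\le r_2$, the added term contributes
$$\varepsilon\sum_k\psi'''(n_k^Tx-r_1)\,(n_k^TAx)\,n_kn_k^T\preceq0$$
to $\partial_{Ax}\nabla^2u$. This contribution is negative definite on the unit circle. For small $\varepsilon>0$, the field $P=\nabla^2u$ therefore satisfies $\partial_{Ax}P\prec0$ on $\|x\|\ge1$. It also satisfies $P\succ0$ and $PA+A^TP\prec0$ everywhere.

*The nonlinearity* – Take $x_1=(r_3,0)$ and $x_2=(0,r_3)$ outside the support of $\chi$. The matrices $H_1=P(x_1)=\operatorname{diag}(a,b)$ and $H_2=P(x_2)=\operatorname{diag}(b,a)$ are not proportional, since $y(r_3)>0$. Let $N_i=H_i^{-1}E$, so that $H_iN_i+N_i^TH_i=0$.

The nonzero orbits of $N_i$ are the level ellipses of $H_i$, so every element of $\mathcal P(N_i)$ is a multiple of $H_i$. Hence $\mathcal P(N_1)\cap\mathcal P(N_2)=\{0\}$. By compactness of the semidefinite matrices of trace one, we can fix $k$ so large that
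$$\mathcal P(A+kN_1)\cap\mathcal P(A+kN_2)=\{0\}. \tag{17}$$

For $\rho>0$, let $\theta:[0,\infty)\to[0,1]$ be smooth, equal to 1 near 0, zero on $[\rho,\infty)$, and such that $|t\theta'(t)|\le\rho$. A cutoff that varies slowly in $\log t$ has these properties. Define
$$f(x)=Ax+k\sum_{i=1}^2\theta(\|x-x_i\|)N_i(x-x_i),\qquad\varphi(x)=Ax-f(x).$$
On the disc of radius $\rho$ about $x_i$,
$$f=Ax+O(\rho),\qquad Df=A+k\theta N_i+O(\rho),\qquad P=H_i+O(\rho).$$
For small $\rho$, we thus retain $P\,Df+Df^TP\prec0$ everywhere and $\partial_fP\prec0$ on $\|x\|\ge1$. We also have $x^Tf(x)<0$ for $x\ne0$, which gives global asymptotic stability. Since
$$(Ev)^T(A+k\theta N_i)v\ge\omega\|v\|^2,$$
no $Df(x)$ has a real eigenvector. So Assumption 5.1 holds, and Lemma 5.3 provides strict semiglobal certificates of degree two.

Finally, $Df(x_i)=A+kN_i$, so (Q) fails by (17). ∎

## 6 Numerical example

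**Example 1** Consider the first example of Waitman et al. (2016a), with an adjustable gain $k>0$:
$$A=\begin{bmatrix}-1&0\\3&-2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},$$
with $\varphi(0)=0$ and $\varphi'(q)=k\min(q^2,1)$. Their case is $k=6$. With $q=Cx$ and $p=\dot q$, the system reads $\dot p=-3p-g(q)$, where $g(q)=2q+3\varphi(q)$.

*Large domains* – The transfer function $G(s)=3/((s+1)(s+2))$ satisfies $\min_\omega\operatorname{Re}G(j\omega)=-1/(3+2\sqrt2)$. By Theorem 4.2, semiglobal certificates of degree two exist exactly when
$$k\le3+2\sqrt2\approx5.83 .$$
In particular, for $k=6$ there is no global piecewise-quadratic function of the kind reported in that example. The inequalities of Theorem 4.1 in Waitman et al. (2016a) cannot be exactly feasible for it.

On the other hand, the energy $p^2/2+\int_0^qg$ and LaSalle's principle give global asymptotic stability for every $k$. By Theorem 3.3, strict semiglobal certificates of degree three exist for every $k>0$.

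*A small domain* – Degree two can still improve on the circle criterion locally. Let $k=6$, and consider the hexagon
$$X=\{|q|\le1,\ |p|\le8/3,\ |p+3q|\le8/3\}.$$
On the side $q=1$ we have $\dot q<0$. On the side $p=-8/3$ we have $\dot p=8-g(q)\ge0$. On the side $p+3q=8/3$ we have $\dot p+3\dot q=-g(q)\le0$. By symmetry, $X$ is forward invariant. All slopes in $[0,6]$ occur in $X$, so no single quadratic form is a certificate there.

Let $\psi(q)=\operatorname{sign}(q)\max(|q|-0.9,0)$, and define the three-cell function
$$V=\big(\Delta p+\tfrac32\Delta q\big)^2+8\,\Delta q^2+\Delta q\,\big(\psi(q)-\psi(\tilde q)\big).$$
For $\Delta q\neq0$, let $\theta$ be the fraction of the interval between $q$ and $\tilde q$ that lies outside $[-0.9,0.9]$. Put $w=\Delta p+\frac32\Delta q$, $s=8+\theta$ and $\kappa=(g(q)-g(\tilde q))/\Delta q$. Then $V=w^2+s\,\Delta q^2$.

Each point of the segment joining the two states lies in $X$ and satisfies $\dot q=p$. Moreover, $qp<0$ on $X\cap\{|q|=0.9\}$. Hence $\dot\theta\le0$, and
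$$\dot V\le-3w^2+2\big(s+\tfrac94-\kappa\big)w\,\Delta q-3s\,\Delta q^2 .$$
This form is negative definite when $(s+\frac94-\kappa)^2<9s$, which is a convex condition on $(s,\kappa)$. The condition holds on $\{8\}\times[2,16.58]$ and on $\{9\}\times[16.58,20]$. Since $g'(0.9)=16.58$, the pair $(s,\kappa)$ lies in the convex hull of these two segments. The same computation applies on a small neighborhood of $X$, so $V$ is a strict certificate on $X$.

## 7 Conclusion

Continuity and the product structure force a piecewise-quadratic incremental Lyapunov function to induce a decreasing Hessian metric away from tangent facets. For scalar nonlinearities under Assumption 4.1, this leaves room for local improvements on the circle criterion, but they disappear as the domain grows, whatever the partition. For planar two-channel systems under Assumption 5.1, they can survive on all bounded domains exactly when $\zeta\ge1/2$. For a globally asymptotically stable origin with a Hurwitz linearization, degree three removes the obstruction.

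We have not determined whether the exponents in Theorem 4.2(i) are optimal. The analogue of the damping threshold in higher dimensions also remains open.
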